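\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ddt}{\frac{d}{dt}}

\begin{document}

\begin{frontmatter}

\title{A Short Turnpike Proof for Dissipative Semiautonomous Neural ODEs
with $\ell^1$ Control Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jha and George announced an exponential turnpike theorem for control-affine
semiautonomous neural ODEs with an $\ell^1$ control penalty. The available
version of their paper states no hypotheses, so we supply our own: strict
dissipativity and a steering condition of matching order. Under these, one
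scalar differential inequality gives the exponential turnpike estimate for the
state and for local averages of the control, with constants independent of the
horizon. The integral turnpike estimate follows. The control estimate holds
pointwise for smooth data with a stabilisable linearisation and an interior,
nondegenerate stationary control. For quadratic tracking of an asymptotically
reachable, hyperbolic, linearly stabilisable equilibrium of a smooth network, we
verify all the hypotheses and show that optimal controls vanish after a time
bounded independently of the horizon. Two further announced properties, full
amplitude on an initial arc and a switching time exactly independent of the
horizon, can fail in this setting.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A neural ordinary differential equation \cite{chen} is an ODE whose vector field
is a neural network. In the \emph{semiautonomous} model (SA-NODE) of \cite{li},
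the weights are constant and time is an additional input. Written neuron by
neuron, the vector field is
\begin{equation}
(x,t)\longmapsto\sum_{i=1}^{P}w_i\,\sigma(\xi_i\cdot x+\theta_it+\eta_i).
\label{eq:net}
\end{equation}

Jha and George \cite{jg} consider the system
\begin{equation}
\dot y(t)=f(y(t),t)+G(y(t),t)u(t),\qquad y(0)=y_0,
\label{eq:sys}
\end{equation}
with $f$ and $G$ of this form and a cost on $[0,T]$ containing the $\ell^1$ norm
of the control. Their principal claim is an exponential turnpike property, which
we read in its usual form
\begin{equation}
|y(t)-\bar y|+|u(t)-\bar u|\le C\bigl(e^{-\mu t}+e^{-\mu(T-t)}\bigr)
\quad\text{for a.e. }t\in[0,T].
\label{eq:turnpike}
\end{equation}
Here $(y,u)$ is an optimal pair, $(\bar y,\bar u)$ is an optimal stationary pair,
and $C,\mu>0$ do not depend on $T$. They also announce an integral turnpike
estimate and a sparsity result. The latter says that the control has full
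amplitude up to a time $T^*$, the same for all large $T$, and is zero afterwards.

The version of \cite{jg} available to us ends after the introduction and contains
no hypotheses, formal statements or proofs. The hypotheses below are therefore
ours, and we cannot certify that they cover everything its authors intended. Under
them we prove \eqref{eq:turnpike}, the integral estimate, and part of the sparsity
claim. We show that they do not imply the rest of that claim.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item \emph{Exponential turnpike.} Assume strict dissipativity and a steering
condition of the same order. Then the deviation $E(s)$ from $(\bar y,\bar u)$
accumulated on $[s,T-s]$ satisfies $E\le-CE'$. This gives the estimate for the
state and for local averages of the control, for any Lipschitz activation and with
no optimality system. Under additional smoothness, stabilisability and
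nondegeneracy assumptions, a first variation and Gronwall's lemma upgrade it to
\eqref{eq:turnpike} (Theorem~\ref{thm:main}).
\item \emph{Temporal sparsity.} Consider quadratic tracking of a hyperbolic,
linearly stabilisable equilibrium of a smooth network, from any initial state
that can be driven to it. We verify all the assumptions, using an explicit storage
function, and show that optimal controls vanish after a time bounded independently
of $T$ (Theorem~\ref{thm:sparse}). The equilibrium may be unstable.
\end{itemize}
The proofs of these theorems use no Riccati equation, invariant manifold, fixed
point, induction on subintervals or time rescaling. The adjoint enters only once
the deviation is known to be integrable, and it can then be bounded in a few lines.

\subsection{Related literature}

A general account of turnpike theory is \cite{gz}. For smooth nonlinear problems,
\eqref{eq:turnpike} is usually derived from the hyperbolic structure of the
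Pontryagin system \cite{tz,sz} and made global by dissipativity \cite{trelat}.
Storage functions go back to Willems \cite{willems}. We take the rotated cost from
the dissipativity approach to turnpikes; see \cite{dgsw} for exponential estimates
in discrete time and \cite{fkjb} for the continuous-time framework.

The closest work is that of Esteve-Yag\"ue, Geshkovski, Pighin and Zuazua
\cite{egpz}. They prove the exponential estimate for the state, for Lipschitz
dynamics and quadratic costs, by comparison with paths that wait at the turnpike
and an induction on nested intervals. Our comparison step is theirs, and the
differential inequality replaces the induction. Dissipativity is also combined with
cheap control bounds in \cite{gugat,hz}. Differentiating an energy over shrinking
domains is an old device, familiar from Toupin's proof of Saint-Venant's principle
\cite{toupin}, and related inequalities are used for mean field games in
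\cite{cllp}.

For $L^1$ costs, Sakamoto and Nagahara \cite{sn} obtain a turnpike property for
linear systems under a spectral condition. Esteve-Yag\"ue and Geshkovski \cite{eg}
prove by time rescaling that optimal controls have full amplitude and then vanish,
when the dynamics are homogeneous in the control and so have no drift. Our storage
function is built from a classical indefinite Lyapunov function for a hyperbolic
matrix (cf.\ \cite{coppel}). Its role here is to make the dissipation linear in the
distance to the turnpike, as the $\ell^1$ cost of steering is.

\medskip
\noindent\textbf{Organisation.}
The problem and the assumptions are set out in Section~\ref{sec:formulation}. The
results are stated in Section~\ref{sec:results} and proved in
Section~\ref{sec:proofs}. Section~\ref{sec:examples} gives examples and
counterexamples.

\section{Problem formulation}
\label{sec:formulation}

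\subsection{The optimal control problem}

Let $\sigma$ be globally Lipschitz, and let $f$ and $G$ be networks of the form
\eqref{eq:net} with values in $\R^n$ and $\R^{n\times m}$. Both are globally
Lipschitz in $(y,t)$. Put $F(y,u,t)=f(y,t)+G(y,t)u$. An \emph{admissible pair} on
an interval of $[0,\infty)$ is a solution of $\dot y=F(y,u,t)$ together with a
measurable control taking values in
\[
U=\{v\in\R^m:|v|_1\le M\},\qquad M>0.
\]
For $T\ge1$ we minimise
\[
J_T(u)=\int_0^TL(y,u)\,dt+\phi(y(T))
\]
over admissible pairs with $y(0)=y_0$, where
\[
L(y,u)=\ell(y)+g(u),\qquad g(u)=\lambda|u|_1+\alpha|u|^2.
\]
Here $\ell$ and $\phi$ are continuous, $\lambda>0$ and $\alpha\ge0$. The pure
$\ell^1$ penalty is the case $\alpha=0$. Minimisers exist by the direct method, and
our results apply to all of them. The letter $C$ denotes positive constants
independent of $T$ and of the minimiser.

\subsection{Assumptions}

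Fix $(\bar y,\bar u)\in\R^n\times U$ and constants $K,\nu>0$. Adding a constant to
$\ell$, we arrange that $L(\bar y,\bar u)=0$. Set
\[
\rho(x,t)=|x-\bar y|+e^{-\nu t},
\]
and along an admissible pair write
\[
\rho(t)=\rho(y(t),t),\qquad r(t)=\rho(t)+|u(t)-\bar u|.
\]
The term $e^{-\nu t}$ absorbs the explicit time dependence of the networks.

\begin{itemize}
\item[(A1)] \emph{Stationarity.} For $t\ge0$, we have
$|F(\bar y,\bar u,t)|\le Ke^{-\nu t}$ and $|G(\bar y,t)|\le K$.

\item[(A2)] \emph{Strict dissipativity of order $q\ge1$.} There are $c>0$ and a
function $S(x,t)$, Lipschitz on $\Omega\times[0,\infty)$ for every bounded
$\Omega$, such that $S+\phi\ge-K$ and
\[
\ddt S(y(t),t)\le L(y(t),u(t))-c\,r(t)^q
\]
a.e.\ along every admissible pair.
\end{itemize}
The \emph{rotated cost} of an admissible pair then satisfies
\begin{equation}
R(a,b):=\int_a^bL\,dt+S(y(a),a)-S(y(b),b)\ge c\int_a^br^q\,dt.
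\label{eq:R}
\end{equation}
\begin{itemize}
\item[(A3)] \emph{Steering of order $q$.} We have $\min J_T\le K$ for all $T\ge1$,
and for some $\delta,\tau>0$ one of the following holds.
\begin{itemize}
\item[(a)] If $b\ge a+\tau$ and $\rho(x,a),\rho(x',b)\le\delta$, some admissible
pair on $[a,b]$ joins $x$ to $x'$ with
$R(a,b)\le K(\rho(x,a)^q+\rho(x',b)^q)$.
\item[(b)] $L\ge0$, $\phi\ge0$ and $|S|\le K\rho^q$. If $b\ge a$ and
$\rho(x,a)\le\delta$, some admissible pair on $[a,b]$ starting at $x$ has
$\int_a^bL\,dt+\phi(y(b))\le K\rho(x,a)^q$.
\end{itemize}
\end{itemize}
Alternative (a) is a local controllability condition, and (b) is a local
stabilisability condition. The last two assumptions are needed only for pointwise
information on the control. A matrix is \emph{hyperbolic} if it has no eigenvalue
on the imaginary axis.
\begin{itemize}
\item[(A4)] \emph{Smoothness and stabilisability.} The activation is $C^1$ with
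Lipschitz derivative, $\ell$ and $\phi$ are $C^2$, and $|\bar u|_1<M$. There are
matrices $A,B,N$ such that $A+BN$ is Hurwitz and
\[
|D_yF(\bar y,\bar u,t)-A|+|G(\bar y,t)-B|\le Ke^{-\nu t}.
\]
\item[(A5)] \emph{Nondegeneracy.} Either $\alpha>0$, or else $\bar u=0$, $A$ is
hyperbolic and $|B^\top\bar p|_\infty<\lambda$, where
$\bar p=-(A^\top)^{-1}\nabla\ell(\bar y)$.
\end{itemize}

\begin{remark}
For $\sigma=\tanh$, every neuron with $\theta_i\ne0$ saturates exponentially fast.
Hence $F$ converges exponentially, in $C^1$ on bounded sets, to an autonomous field.
For small $\nu$ and large $K$, (A1) just says that $(\bar y,\bar u)$ is a zero of
that field, and $(A,B)$ is its linearisation there.

Assumption (A2) makes $(\bar y,\bar u)$ the unique optimal stationary pair. Indeed,
let $(x,v)$ also satisfy (A1). Apply \eqref{eq:R} on $[k,k+1]$ to the trajectory
from $x$ with control $v$, which stays within $Ce^{-\nu k}$ of $x$, and average over
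$k=0,1,2,\dots$. The storage terms telescope up to a bounded error, so
$L(x,v)\ge c(|x-\bar y|+|v-\bar u|)^q$.
\end{remark}

\begin{remark}
Suppose that the networks are smooth and autonomous, $|\bar u|_1<M$, and $(A,B)$
satisfies the Kalman rank condition. By the linear test
\cite[Section~3.1]{coron}, every $x$ near $\bar y$ can be steered to $\bar y$, and
reached from it, in unit time with $|y-\bar y|+|u-\bar u|\le C|x-\bar y|$. Waiting
at $\bar y$ between two such arcs gives alternative (a), provided that
$L-\ddt S\le Cr^q$ near $(\bar y,\bar u)$. A classical storage function $S_0(x)$
enters (A2) as $S=S_0+e^{-q\nu t}$. The proviso then holds for $q=1$ if $\ell$ and
$S_0$ are locally Lipschitz. It holds for $q=2$ if they are smooth and no component
of $\bar u$ vanishes, since $L-\nabla S_0\cdot F$ is then smooth near
$(\bar y,\bar u)$ and has its minimum $0$ there.
\end{remark}

\section{Main results}
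\label{sec:results}

\begin{theorem}[Exponential turnpike]
\label{thm:main}
Assume \textup{(A1)--(A3)}. There are $C,\mu>0$ such that the following hold for
every $T\ge1$ and every optimal pair $(y,u)$.
\begin{itemize}
\item[\textup{(i)}] For every interval $I\subset[0,T]$ of length one and every
$t\in I$,
\[
|y(t)-\bar y|+\int_I|u(s)-\bar u|\,ds\le C\bigl(e^{-\mu t}+e^{-\mu(T-t)}\bigr).
\]
\item[\textup{(ii)}] If \textup{(A4)} and \textup{(A5)} also hold, then so does the
pointwise estimate \eqref{eq:turnpike}.
\end{itemize}
\end{theorem}

If optimal controls satisfy \eqref{eq:turnpike} and vanish after a bounded time,
then $\bar u=0$, as one sees by taking $t$ near $T/2$. For sparsity we therefore
take $\bar u=0$, and we consider the \emph{tracking problem}
\begin{equation}
\bar u=0,\qquad\ell(y)=|y-\bar y|^2,\qquad\phi(y)=\kappa|y-\bar y|^2,\quad\kappa\ge0.
\label{eq:tracking}
\end{equation}
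Here dissipativity and steering need not be assumed.

\begin{theorem}[One-sided turnpike and temporal sparsity]
\label{thm:sparse}
Consider \eqref{eq:tracking} with any $\alpha\ge0$. Assume \textup{(A1)} and
\textup{(A4)}, that $A$ is hyperbolic, and that some admissible trajectory from
$y_0$ tends to $\bar y$ as $t\to\infty$. Then \textup{(A2)} and \textup{(A3)} hold
with $q=1$, and \textup{(A5)} holds. Moreover, there are $C,\mu,T_0>0$ such that,
for every $T\ge1$, every optimal pair satisfies
\[
|y(t)-\bar y|+|u(t)|\le Ce^{-\mu t}\ \text{ a.e. on }[0,T],
\qquad u=0\ \text{ a.e. on }(T_0,T).
\]
\end{theorem}

\begin{corollary}[Integral turnpike]
\label{cor:integral}
Under \textup{(A1)--(A3)}, every optimal pair satisfies
\[
\frac1T\int_0^T\bigl(|y-\bar y|+|u-\bar u|\bigr)\,dt\le\frac CT .
\]
\end{corollary}

\section{Proofs}
\label{sec:proofs}

Write $\omega(t)=e^{-\mu t}+e^{-\mu(T-t)}$. The rate $\mu>0$ may be decreased from
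one step to the next.

\subsection{Proof of Theorem~\ref{thm:main}(i) and Corollary~\ref{cor:integral}}

Let $(y,u)$ be optimal. By \eqref{eq:R}, its rotated cost is nonnegative and
additive over intervals. Hence
\begin{equation}
R(a,b)\le R(0,T)\le 2K+S(y_0,0)\qquad(0\le a\le b\le T).
\label{eq:bounded}
\end{equation}
We claim that
\begin{equation}
R(a,b)\le C\bigl(\rho(a)^q+\rho(b)^q\bigr)\qquad\text{whenever }b-a\ge\tau.
\label{eq:key}
\end{equation}
If $\rho(a)$ or $\rho(b)$ exceeds $\delta$, this follows from \eqref{eq:bounded}.
Otherwise we use (A3). In case (a), the optimal pair minimises $\int_a^bL\,dt$, and
hence $R(a,b)$, among pairs with the same endpoints. In case (b), optimality on
$[a,T]$ gives
\[
\int_a^bL\,dt\le\int_a^TL\,dt+\phi(y(T))\le K\rho(a)^q,
\]
and $|S|\le K\rho^q$ bounds the storage terms. This proves \eqref{eq:key}.

Now let $E(s)=\int_s^{T-s}r^q\,dt$. By \eqref{eq:R}, \eqref{eq:key} and
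$\rho\le r$,
\[
E(s)\le C_1\bigl(r(s)^q+r(T-s)^q\bigr)=-C_1E'(s)
\qquad\text{for a.e. }s\in[0,(T-\tau)/2].
\]
Thus $E(s)\le E(0)e^{-s/C_1}$ on that interval, and $E(0)\le C$ by
\eqref{eq:bounded}.

Given $t\in I$, take $s=(\min\{t,T-t\}-1-\tau)_+$. Then $I\subset[s,T-s]$, and
H\"older's inequality gives $\int_Ir\le E(s)^{1/q}\le C\omega(t)$ with
$\mu=1/(qC_1)$. By (A1) and the Lipschitz continuity of the networks,
$|\dot y|\le Cr$, so $|\dot\rho|\le Cr$. Since
$\rho(t)\le\int_I(\rho+|\dot\rho|)$, we obtain
\begin{equation}
\rho(t)\le C\int_Ir\le C\omega(t).
\label{eq:window}
\end{equation}
This proves (i). Summing over unit intervals gives $\int_0^Tr\,dt\le C$, which
proves the corollary.\qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Define $p$ and $z$ along the optimal pair by
\begin{equation}
-\dot p=D_yF(y,u,t)^\top p+\nabla\ell(y),\quad p(T)=\nabla\phi(y(T)),
\quad z=G(y,t)^\top p.
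\label{eq:adjoint}
\end{equation}
Compare $u$ with $u+\varepsilon(v-u)$, where $v$ is any admissible control, and let
$\varepsilon\downarrow0$. As $g$ is convex, this gives
$\int_0^T(g(v)-g(u)+z\cdot(v-u))\,dt\ge0$. Hence, for a.e.\ $t$,
\begin{equation}
u(t)\ \text{ minimises }\ v\mapsto g(v)+z(t)\cdot v\ \text{ over }U.
\label{eq:min}
\end{equation}
In particular, $u(t)=0$ when $|z(t)|_\infty<\lambda$.

\medskip
\noindent\emph{The adjoint is bounded.} By \eqref{eq:window}, $y$ and $r$ are
uniformly bounded. By (A4),
\[
|G(y,t)-B|\le C\rho,\qquad
|D_yF(y,u,t)-A|+|\nabla\ell(y)-\nabla\ell(\bar y)|\le Cr.
\]
If $|u(t)|_1<M$, then $-z(t)$ is a subgradient of $g$ at $u(t)$, so $|z(t)|\le C$.
If $|u(t)|_1=M$, then $r(t)\ge(M-|\bar u|_1)/\sqrt m>0$. In both cases
$|B^\top p|\le C(1+r|p|)$, and therefore
\[
|\dot p+(A+BN)^\top p|\le C(1+r|p|).
\]
Since $A+BN$ is Hurwitz, variation of constants from time $T$ gives
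$|p(t)|\le C+C\int_t^Tr|p|\,ds$. We already know that $\int_0^Tr\,dt\le C$, so
Gronwall's lemma yields $|p|\le C$.

\medskip
\noindent\emph{First alternative in \textup{(A5)}.} If $\alpha>0$, then $g$ is
strongly convex, and the minimiser in \eqref{eq:min} is a Lipschitz function of $z$.
As $p$, $\dot p$, $\dot y$ and $G(y,t)$ are bounded, $z$ is Lipschitz in $t$,
uniformly in $T$. So is $h=|u-\bar u|$, after a change on a null set. Thus
\[
h(t)^2\le\int_I\bigl(h^2+2h|\dot h|\bigr)\le C\int_Ih\le C\omega(t),
\]
and \eqref{eq:turnpike} follows on halving $\mu$.

\medskip
\noindent\emph{Second alternative in \textup{(A5)}.} The bounded function
$\pi=p-\bar p$ satisfies $|\dot\pi+A^\top\pi|\le Cr$. Integrate its component in the
stable subspace of $A^\top$ backward from $T$, and its component in the unstable
subspace forward from $0$. For some $\beta>0$ this gives
\begin{equation}
|\pi(t)|\le C\Bigl(e^{-\beta t}+e^{-\beta(T-t)}|\pi(T)|
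+\int_0^Te^{-\beta|t-s|}r(s)\,ds\Bigr).
\label{eq:green}
\end{equation}
Take $\mu<\beta$. Summing \eqref{eq:window} over unit intervals and using
$\omega(s)\le e^{\mu|t-s|}\omega(t)$, we get $|\pi|\le C\omega$. Hence
$|z-B^\top\bar p|\le C\omega$. Since $|B^\top\bar p|_\infty<\lambda$, there is
$\varepsilon_0>0$, independent of $T$, such that $u=0$ a.e.\ where
$\omega<\varepsilon_0$. Elsewhere $|u|\le M\le M\omega/\varepsilon_0$. This proves
\eqref{eq:turnpike}.\qed

\subsection{Proof of Theorem~\ref{thm:sparse}}

Translate the state so that $\bar y=0$. By (A1), (A4) and Taylor's formula,
\begin{equation}
|F(y,u,t)-Ay-Bu|\le C\bigl(|y|^2+|u|^2+e^{-\nu t}\bigr)
\label{eq:taylor}
\end{equation}
for all $y\in\R^n$, $u\in U$ and $t\ge0$.

Because of the $\ell^1$ penalty, stabilising a small state $x$ can cost an amount of
order $|x|$, whereas the tracking term is only $|x|^2$. The following lemma removes
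this mismatch.

\begin{lemma}
\label{lem:storage}
Assume \textup{(A1)} and \textup{(A4)} with $(\bar y,\bar u)=(0,0)$ and $A$
hyperbolic. There are $c>0$ and a Lipschitz function $S_1\ge-1$ with
$|S_1|\le C\rho$ such that, a.e.\ along every admissible pair,
\begin{equation}
\ddt S_1(y(t),t)\le|y|^2+|u|_1-c\,r.
\label{eq:S1}
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi_-$ and $\Pi_+$ be the stable and unstable spectral projections of $A$, and
put
\[
W(x)=\int_0^\infty\bigl(|e^{sA}\Pi_-x|-|e^{-sA}\Pi_+x|\bigr)\,ds.
\]
Then $W$ is Lipschitz and $W(0)=0$. The derivative of $s\mapsto W(e^{sA}x)$ at $s=0$
is $-|\Pi_-x|-|\Pi_+x|\le-|x|$. Hence $\ddt W(y)\le-|y|+C|\dot y-Ay|$ a.e., and
\eqref{eq:taylor} gives
\[
\ddt W(y)+r\le C_2\bigl(|y|^2+|u|_1+e^{-\nu t}\bigr).
\]
So $\tilde S=W/C_2+e^{-\nu t}/\nu$ satisfies \eqref{eq:S1} with $c=1/C_2$.

Take $S_1=\max\{\tilde S,-1\}$. At almost every time with $\tilde S\le-1$, the
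derivative of $S_1$ vanishes. At those times $|y|$ is bounded away from zero, so
$r\le C(|y|^2+|u|_1)$. Thus $S_1$ satisfies \eqref{eq:S1} with a smaller $c$.
\end{proof}

\noindent\emph{Verification of the assumptions.} By the lemma, (A2) holds with $q=1$
and $S=\min\{1,\lambda\}S_1$, after enlarging $K$. Assumption (A5) holds because
$\bar p=0$.

For (A3), use the feedback $u=Ny$. Let $\|\cdot\|$ be the norm given by a quadratic
Lyapunov function for $A+BN$. In a small ball around $0$ the feedback is admissible
and $L+\phi\le C\|y\|$. There \eqref{eq:taylor} gives
\begin{equation}
\ddt\|y\|\le-\beta_1\|y\|+Ce^{-\nu t}
\label{eq:feedback}
\end{equation}
for some $\beta_1>0$. If $y(a)=x$ and $\rho(x,a)\le\delta$ with $\delta$ small, the
trajectory therefore stays in the ball, and
$\|y(b)\|+\beta_1\int_a^b\|y\|\,dt\le C\rho(x,a)$ for all $b\ge a$. This gives
alternative (b). To bound $\min J_T$, follow the given trajectory from $y_0$ until
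$\rho\le\delta$ and then switch to the feedback.

\medskip
\noindent\emph{One-sided decay.} Along an optimal pair,
$\int_a^TL\,dt\le C\rho(a)$ for every $a$. This follows from (b) if
$\rho(a)\le\delta$, and from the bound on $\min J_T$ otherwise. Given a unit interval
$I\subset[0,T]$ and $t\in I$, take $a=(t-1)_+/2$. Then $I\subset[a,T]$ and
$a\le T/2$, so \eqref{eq:window} gives $\int_IL\le Ce^{-\mu t/2}$. Since
$|y|^2+|u|^2\le CL$, the Cauchy--Schwarz inequality gives, with a smaller
$\mu<\beta$,
\[
\rho(t)\le C\int_Ir\le Ce^{-\mu t}.
\]

Estimate \eqref{eq:green} holds for every $\alpha\ge0$, here with $\pi=p$ and
$|p(T)|=2\kappa|y(T)|\le Ce^{-\mu T}$. It now yields $|z(t)|\le Ce^{-\mu t}$. By
\eqref{eq:min}, $u$ vanishes a.e.\ after a time $T_0$ independent of $T$. Before that
time, $|u(t)|\le Me^{\mu T_0}e^{-\mu t}$.\qed

\begin{remark}
Lemma~\ref{lem:storage} also applies when $\bar y$ does not minimise $\ell$. If a
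storage function $S_0$ satisfies $L-\ddt S_0\ge c_0(|y-\bar y|^2+|u|_1)$ with
$c_0>0$, then $S_0+c_0S_1$ gives dissipativity of order one.
\end{remark}

\section{Examples and counterexamples}
\label{sec:examples}

\subsection{Damped oscillators}

The test problems named in \cite{jg} are a Duffing oscillator and a damped pendulum.
With damping $d>0$ and the force as control, both linearise at a nondegenerate rest
point to
\[
A=\begin{pmatrix}0&1\\k&-d\end{pmatrix},\qquad
B=\begin{pmatrix}0\\1\end{pmatrix},\qquad k\ne0.
\]
This $A$ is hyperbolic and $(A,B)$ is controllable, and both properties persist under
small perturbations. So Theorem~\ref{thm:sparse} applies to any $\tanh$ network whose
limiting drift has a rest point with such a linearisation, for all initial states
that can be driven to that point. The inverted pendulum, where $k>0$, is included.

\subsection{Full amplitude and the switching time}

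\begin{proposition}
Consider the scalar problem
\[
\dot y=-\tanh y+\gamma(t)u,\quad y(0)=1,\quad|u|\le1,\qquad
J_T=\int_0^T\Bigl(y^2+\frac{|u|}{5}\Bigr)dt,
\]
with $T\ge2$. The hypotheses of Theorem~\ref{thm:sparse} hold in both of the
following cases.
\begin{itemize}
\item[\textup{(i)}] If $\gamma(t)=\tanh t$, no optimal control satisfies
$|u|=\mathbf 1_{[0,T^*]}$ a.e., for any $T^*\ge0$.
\item[\textup{(ii)}] If $\gamma\equiv1$ and $T^*\ge0$ is fixed, at most two horizons
$T>T^*$ have an optimal control with $|u|=\mathbf 1_{[0,T^*]}$ a.e.
\end{itemize}
\end{proposition}

\begin{proof}
The coefficients are $\tanh$ networks, $A=-1$, $B=1$, and the uncontrolled trajectory
tends to $0$. So the hypotheses hold. By \eqref{eq:adjoint}, $z=\gamma p$ with
\begin{equation}
p(t)=\int_t^T2y(s)\exp\Bigl(-\int_t^s\operatorname{sech}^2y\Bigr)ds.
\label{eq:pex}
\end{equation}
If $u\equiv0$, then $y(s)\ge e^{-s}$, and so
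$z(1)\ge(e^{-1}-e^{-3})\tanh1>1/5$. This violates \eqref{eq:min} near $t=1$. Hence
the zero control is not optimal, which excludes $T^*=0$.

In case (i), $z(0)=0$. So $u$ vanishes near $t=0$, which excludes $T^*>0$.

In case (ii), \eqref{eq:min} forces $|p|\ge1/5$ on $[0,T^*]$ and $|p|\le1/5$ on
$[T^*,T]$. Thus $|p(T^*)|=1/5$, and $u=-\operatorname{sign}p$ is constant on
$[0,T^*]$. Among three such horizons, two would have the same constant, and hence the
same trajectory on their common interval. After $T^*$ this trajectory is uncontrolled
and, since $p(T^*)\ne0$, has a fixed nonzero sign. By \eqref{eq:pex}, $|p(T^*)|$ is
strictly larger for the longer horizon, a contradiction.
\end{proof}

\subsection{The role of hyperbolicity}

The constants in Theorem~\ref{thm:sparse} depend on $y_0$ only through bounds for
$|y_0|$ and $\sup_T\min J_T$. For autonomous networks the term $e^{-\nu t}$ is absent
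from \eqref{eq:taylor} and \eqref{eq:feedback}, so the constants are uniform for
$y_0$ near $\bar y$. Hyperbolicity is necessary for such an estimate.

\begin{proposition}
Consider \eqref{eq:tracking} for autonomous networks satisfying \textup{(A1)} and
\textup{(A4)}. If $A$ is not hyperbolic, there are no $C,\mu>0$ such that optimal
states satisfy $|y(t)-\bar y|\le C(e^{-\mu t}+e^{-\mu(T-t)})$ on $[0,T]$ for all
$T\ge1$ and all $y_0$ in a neighbourhood of $\bar y$.
\end{proposition}

\begin{proof}
Take $\bar y=0$. Let $x(t)$ be a nonzero constant or periodic solution of
$\dot x=Ax$, and let $y_0=\varepsilon x(0)$ with $\varepsilon>0$ small. Under the
feedback $u=N\zeta$, where $\zeta=y-\varepsilon x$, estimate \eqref{eq:taylor} gives
\[
|\dot\zeta-(A+BN)\zeta|\le C(|\zeta|^2+\varepsilon^2),\qquad\zeta(0)=0.
\]
Arguing as in \eqref{eq:feedback}, we get $|\zeta|\le C\varepsilon^2$ for all time.
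Hence $\min J_T\le C\varepsilon^2T$.

By \eqref{eq:taylor} again, an optimal state satisfies
$\int_0^T|\dot y-Ay|\,dt\le C\varepsilon^2T$. Let $\Pi_0$ be the spectral projection
for the eigenvalues of $A$ on the imaginary axis. Since
$|e^{tA}\Pi_0|\le C(1+t)^n$, variation of constants gives
\[
|\Pi_0y(t)-\varepsilon x(t)|\le C\varepsilon^2T^{n+1}\qquad(0\le t\le T).
\]
Choose $\varepsilon=T^{-n-2}$. For large $T$ we obtain $|y(T/2)|\ge T^{-n-2}/C$,
which is incompatible with an exponential bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{chen} R.~T.~Q. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud,
Neural ordinary differential equations,
\emph{Adv. Neural Inf. Process. Syst.} 31 (2018).

\bibitem{li} Z. Li, K. Liu, L. Liverani, E. Zuazua,
Universal approximation of dynamical systems by semiautonomous neural ODEs and
applications, \emph{SIAM J. Numer. Anal.} 64 (2026) 193--223.

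\bibitem{jg} D.~P. Jha, R.~K. George,
Turnpike and sparse optimal control for semiautonomous neural ODEs,
arXiv:2606.29343 (2026).

\bibitem{gz} B. Geshkovski, E. Zuazua,
Turnpike in optimal control of PDEs, ResNets, and beyond,
\emph{Acta Numer.} 31 (2022) 135--263.

\bibitem{tz} E. Tr\'elat, E. Zuazua,
The turnpike property in finite-dimensional nonlinear optimal control,
\emph{J. Differential Equations} 258 (2015) 81--114.

\bibitem{sz} N. Sakamoto, E. Zuazua,
The turnpike property in nonlinear optimal control: a geometric approach,
\emph{Automatica} 134 (2021); arXiv:1903.09069.

\bibitem{trelat} E. Tr\'elat, Linear turnpike theorem,
\emph{Math. Control Signals Systems} 35 (2023); arXiv:2010.13605.

\bibitem{willems} J.~C. Willems,
Dissipative dynamical systems. Part I: General theory,
\emph{Arch. Rational Mech. Anal.} 45 (1972) 321--351.

\bibitem{dgsw} T. Damm, L. Gr\"une, M. Stieler, K. Worthmann,
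An exponential turnpike theorem for dissipative discrete time optimal control
problems, \emph{SIAM J. Control Optim.} 52 (2014) 1935--1957.

\bibitem{fkjb} T. Faulwasser, M. Korda, C.~N. Jones, D. Bonvin,
On turnpike and dissipativity properties of continuous-time optimal control
problems, \emph{Automatica} 81 (2017) 297--304.

\bibitem{egpz} C. Esteve-Yag\"ue, B. Geshkovski, D. Pighin, E. Zuazua,
Turnpike in Lipschitz-nonlinear optimal control,
\emph{Nonlinearity} 35 (2022); arXiv:2011.11091.

\bibitem{gugat} M. Gugat,
On the turnpike property with interior decay for optimal control problems,
\emph{Math. Control Signals Systems} 33 (2021) 237--258.

\bibitem{hz} M. Herty, Y. Zhou,
Exponential turnpike property for particle systems and mean-field limit,
\emph{European J. Appl. Math.} 36 (2025) 993--1011.

\bibitem{toupin} R.~A. Toupin, Saint-Venant's principle,
\emph{Arch. Rational Mech. Anal.} 18 (1965) 83--96.

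\bibitem{cllp} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions, A. Porretta,
Long time average of mean field games with a nonlocal coupling,
\emph{SIAM J. Control Optim.} 51 (2013) 3558--3591.

\bibitem{sn} N. Sakamoto, M. Nagahara,
The turnpike property in the maximum hands-off control, arXiv:2004.14575 (2020).

\bibitem{eg} C. Esteve-Yag\"ue, B. Geshkovski,
Sparsity in long-time control of neural ODEs,
\emph{Systems Control Lett.} 172 (2023) 105452.

\bibitem{coppel} W.~A. Coppel, \emph{Dichotomies in Stability Theory},
Lecture Notes in Mathematics 629, Springer, 1978.

\bibitem{coron} J.-M. Coron, \emph{Control and Nonlinearity},
Mathematical Surveys and Monographs 136, American Mathematical Society, 2007.

\end{thebibliography}

\end{document}
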